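# A Sharp Consistency Threshold for Latent Maximum Entropy Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The latent maximum entropy (LME) principle selects, among the solutions of the likelihood equations, the one with the largest joint entropy. Its consistency has been proven only under a hypothesis on the estimate itself. We ask for which true distributions it is consistent. For Gaussian scale mixtures, with selection among local maxima, there is a sharp threshold: with two components, LME is consistent if and only if the components are close enough. For equal weights on the line, the ratio of the standard deviations must be below $4+\sqrt{15}$. For general mixtures of $K$ Gaussians, LME asymptotically gains at most $\log K$ over a single Gaussian. It is also inconsistent for an open set of correctly specified Boltzmann machines with bounded parameters.

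**Keywords:** latent maximum entropy principle; density estimation; consistency; mixture models; local maxima

## 1. Introduction

The latent maximum entropy (LME) principle of Wang, Schuurmans and Zhao [1] extends Jaynes' principle [2] to incomplete data. It has been used for Boltzmann machines [3] and mixture models [4], and has been generalized to noisy observations [5]. For log-linear models, its constraints are the likelihood equations. It is therefore a rule for choosing among their roots, and experiments in [3,4] found that it often chooses better than maximum likelihood in small samples.

The only large sample guarantee we know of is due to Wang, Greiner and Wang [6]. Their Corollary 8 gives consistency under boundedness assumptions, provided that the LME estimate has at least the empirical likelihood of the best model in the family. This is a condition on the output of the method, and it leaves open which true distributions satisfy it. There is reason for doubt: as remarked in [3], LME would pick the least likely root if all roots had the same conditional entropy.

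Several authors have studied the roots themselves. Lindsay and Roeder [7] counted sign changes between a mixture and a fit with fewer components. For univariate Gaussian location mixtures with free weights, every local maximum of the population likelihood was recently shown to be global [8], whereas this fails for fixed weights [9]. With unknown covariances, Day [10] observed spurious sample maxima supported on small clusters, and Améndola *et al.* [11] constructed data sets with arbitrarily many critical points. These works do not compare roots by entropy.

In this paper, we make that comparison. We show that the local maxima of the sample likelihood of a scale mixture can approach only the truth or a fit with fewer components. Conversely, each nondegenerate local maximum with fewer components reappears in the full model, with the surplus components placed on single observations. This gives matching conditions for consistency and inconsistency. We then prove almost sure inconsistency results for general Gaussian mixtures and for Boltzmann machines. The proofs are collected in the Appendix.

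## 2. Latent Maximum Entropy Density Estimation: All Feasible Solutions

Let $Y\in\mathcal Y$ be observed and $Z\in\{1,\dots,K\}$ be hidden, with $K\ge2$. Densities are taken with respect to a $\sigma$-finite measure $\nu$ on $\mathcal Y$ and counting measure on the hidden states. The observations $y_1,y_2,\dots$ are independent with density $p_0$. We write $E_0$ for expectation under $p_0$, and $\tilde E$ for expectation under the empirical distribution $\tilde p$ of the first $M$ observations. Given features $f_1,\dots,f_N$, the LME program is:

$$\max_p\ H(p)=-\sum_z\int p(y,z)\log p(y,z)\,\nu(dy)\tag{1}$$

$$\text{s.t.}\quad E_pf_i=\tilde E\sum_z p(z|y)f_i(y,z),\qquad i=1,\dots,N.\tag{2}$$

A density satisfying Equation (2) is *feasible*. A log-linear density $p_\lambda\propto\exp\langle\lambda,f\rangle$ is feasible exactly when $\lambda$ is a stationary point of $\tilde E\log p_\lambda(y)$. Four sets of candidates appear in [1,3,6]:

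- The *exact* version uses all feasible densities.
- The *log-linear* version uses all feasible $p_\lambda$.
- The *dependent* version uses the feasible $p_\lambda$ under which $Y$ and $Z$ are not independent, a side condition imposed in [3].
- The *local* version uses the local maxima of the likelihood, as in Theorem 7 of [6].

Since a maximum need not exist, the estimate $p^\diamond$ is any measurable choice of a candidate whose entropy is within $1/M$ of the supremum. Its error is

$$D_M=D(p_0(y)\,\|\,p^\diamond(y)),$$

and it is *consistent* if $D_M\to0$ in probability.

Applying Equation (2) to $\log p_\lambda(y,z)$ gives, for feasible $\lambda$, the identity of Corollary 5 in [6]:

$$H(p_\lambda)=-\tilde E\log p_\lambda(y)+\tilde E\,H(p_\lambda(\cdot|y)).\tag{3}$$

Classification likelihood criteria in clustering minimize this same quantity [12].

### 2.1. Consistency of the Exact and Log-Linear Estimates

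The first two versions are settled by an elementary argument, based on the Pythagorean identity of Csiszár [13]. Let $\bar f_i(y)=K^{-1}\sum_zf_i(y,z)$. Let $\bar p_M\propto\exp\langle\eta,\bar f\rangle$ be the ordinary maximum entropy estimate on $\mathcal Y$, which matches $\tilde E\bar f$.

**Theorem 1.** *Suppose that $\bar p_M$ exists and that the features are integrable under $\bar p_M(y)/K$.*

1. *The exact estimate satisfies $H(p^\diamond(y))\ge H(\bar p_M)-1/M$.*
2. *If each $\bar f_i$ is an affine combination of $f_1,\dots,f_N$, then $\bar p_M(y)/K$ is the unique maximizer in both the exact and log-linear versions, and $D(p^\diamond\|\bar p_M/K)\le1/M$.*
3. *If $\mathcal Y$ contains $N+2$ disjoint sets of positive measure, both inequalities persist when the exact version is restricted to dependent $Y$ and $Z$.*

**Corollary 1.** *Suppose that $\nu$ is finite and that the features and $\log p_0$ are bounded. Let $\bar p$ be the information projection of $p_0$ to the exponential family with features $\bar f$. Then the exact estimate satisfies, almost surely,*

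$$\|\log p_0\|_\infty\ \liminf_M\|p^\diamond(y)-p_0\|_1\ \ge\ D(p_0\|\bar p).$$

Thus, the exact estimate can be consistent only when $p_0$ belongs to a model without hidden variables. The hypothesis of Part 2 holds for mixtures of a common exponential family and for Boltzmann machines with biases. The side condition of [3] excludes precisely such independent solutions, so the substantial question concerns the other two versions.

## 3. Latent Maximum Entropy Density Estimation: Local Maxima and Dependent Solutions

When the model is correctly specified, let $H_0$ denote the true joint entropy. By the population form of Equation (3), a wrong root has entropy above $H_0$ as soon as its divergence from $p_0$ exceeds the true conditional entropy of $Z$ given $Y$. Failure is therefore to be expected when the hidden variable is easy to recover.

### 3.1. Gaussian Scale Mixtures

Let $g_\theta$ be the density of $N(0,\theta I_d)$. The features $1\{z=k\}$ and $|y|^21\{z=k\}$ generate the mixtures $q=\sum_kw_kg_{\theta_k}$ with positive weights and variances. Their joint entropy is

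$$H=\sum_kw_k\Big(-\log w_k+\frac d2\log(2\pi e\theta_k)\Big).\tag{4}$$

For a mixing measure $G=\sum_{k\le j}w_k\delta_{\theta_k}$ with distinct atoms, write $q_G$ for the mixture and $H(G)$ for Equation (4). Assume $p_0=q_{G_0}$, where $G_0$ has $K$ atoms, so that $H_0=H(G_0)$.

We call $G$ *stationary* if $E_0\log q_G$ has zero gradient in the $2j-1$ parameters of $G$. Equivalently,

$$W(\theta)=E_0[g_\theta/q_G]-1$$

and its derivative vanish at every atom of $G$. Let $\mathcal G$ be the set of stationary measures with fewer than $K$ atoms at which the Hessian of $E_0\log q_G$ is negative semidefinite.

The first lemma is the scale analogue of Proposition 3.1 in [8], and its proof counts sign changes as in [7]. The second controls sample maxima over the whole noncompact parameter space.

**Lemma 1.** *If $G\ne G_0$ is stationary, then it has fewer than $K$ atoms, and $W''>0$ at each of them.*

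**Lemma 2.** *Almost surely, the following holds. Take any sequence of feasible mixtures $q$, with sample sizes tending to infinity, each of which is a local maximum or has pairwise distinct variances. Then there is a stationary $G$ such that, along a subsequence,*

$$D(p_0\|q)\to D(p_0\|q_G),\qquad\limsup H\le H(G).$$

*If the mixtures are local maxima, then $G=G_0$ or $G\in\mathcal G$.*

We can now state the main result.

**Theorem 2.** *Consider the local estimate.*

1. *If $H(G)<H_0$ for all $G\in\mathcal G$, then $D_M\to0$ almost surely, and $D_M=O_P(1/M)$.*
2. *If $H(G)>H_0$ for some $G\in\mathcal G$ with negative definite Hessian, then there is $\delta>0$ such that $\liminf_MP(D_M>\delta)>0$. Moreover, almost surely $D_M>\delta$ for infinitely many $M$.*
3. *For Lebesgue-almost every $G_0$, every member of $\mathcal G$ has negative definite Hessian.*

Apart from ties and a null set, LME is therefore consistent exactly when the truth has more joint entropy than every locally optimal fit with fewer components.

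To make this explicit, let $\gamma$ be the Gaussian with the mean and covariance of $p_0$. For the true parameters, define

$$h=-\sum_kw_k\log w_k,\qquad J=\frac d2\Big(\log\sum_kw_k\theta_k-\sum_kw_k\log\theta_k\Big).$$

Here $J$ measures the spread of the variances, and $H_0=H(\gamma)+h-J$.

**Corollary 2.** *For every $G_0$, the local estimate is consistent if $J<h-\log(K-1)$ and inconsistent if $J>h$.*

For two components the bounds meet, and the tie can be decided as well.

**Theorem 3.** *Let $K=2$. The local and dependent estimates are each consistent if and only if $J<h$. If $J>h$, then for either estimate $\limsup_MD_M=D(p_0\|\gamma)$ almost surely.*

For equal weights and a ratio $r>1$ of standard deviations, the condition reads

$$r+r^{-1}<2^{1+2/d}.$$

On the line, this is $r<4+\sqrt{15}\approx7.87$. The case $d=2$ is equivalent to a mixture of two exponential distributions, for which the ratio of the means must be below $7+4\sqrt3$. A consistent local maximum is among the candidates on both sides of the threshold.

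### 3.2. Gaussian Mixtures with Unknown Means and Covariances

Now take as features the products of $1\{z=k\}$ with the monomials in $y\in\mathbb R^d$ of degree at most two. Surplus components can then be placed anywhere, and failure occurs at all large sample sizes. Put $\kappa=1$ for the local version and $\kappa=K-1$ for the dependent version.

**Theorem 4.** *Let $p_0$ be any bounded density with finite second moment that is bounded away from zero on some cube. Almost surely,*

$$\liminf_MH(p^\diamond)\ge H(\gamma)+\log\kappa,\qquad\liminf_MD_M\ge D(p_0\|\gamma)-\log\frac K\kappa.\tag{5}$$

*If $p_0$ is a mixture of $K$ distinct Gaussians and $H_0<H(\gamma)+\log\kappa$, then $\liminf_MD_M>0$ almost surely.*

For example, take $K=2$ and $p_0=\frac12N(-a,1)+\frac12N(a,1)$. Both estimates are inconsistent when $a>\sqrt3$. Since $H(p_0)\le H_0$, their asymptotic error is at least $\frac12\log(1+a^2)-2\log2$, which is unbounded in $a$.

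In the dependent version, the gain over a single Gaussian is at most $\log\frac K{K-1}$. This bound tends to zero as more components are allowed.

### 3.3. Boltzmann Machines

The preceding failures use parameters that diverge with $M$, which the boundedness assumptions of [6] exclude. Boundedness does not restore consistency in general. Consider the restricted Boltzmann machine on $y\in\{\pm1\}^7$ and $z\in\{\pm1\}^2$ with one edge absent:

$$p_\lambda(y,z)\propto\exp\Big(\langle b,y\rangle+\langle c,z\rangle+z_1\sum_{i\le7}A_{1i}y_i+z_2\sum_{i\le6}A_{2i}y_i\Big).\tag{6}$$

**Theorem 5.** *For a nonempty open set of true parameters in Equation (6), the local and dependent estimates satisfy $\liminf_MD_M>0$ almost surely. This remains true when candidates are confined to a sufficiently large fixed ball. Almost surely, the hypothesis $\tilde E\log p^\diamond(y)\ge\tilde E\log p_0(y)$ of Corollary 8 in [6] fails for all large $M$.*

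## 4. Conclusions

We have studied when joint entropy selects a consistent root of the likelihood equations. Over all roots, in the standard models, it discards the hidden variable. Over the local maxima of a scale mixture, it succeeds when the truth has more entropy than the fits with fewer components, and for two components this is an explicit necessary and sufficient condition. These asymptotic results are compatible with the small sample gains reported in [3,4].

Three questions remain. For $K\ge3$, Theorem 2 leaves ties and a null set of parameters undecided. We have not determined whether the failure probability above the threshold converges. For unknown means and covariances, we have only a sufficient condition for failure, and we do not know whether $\sqrt3$ is the exact threshold in the symmetric example.

## Appendix

Positive constants $c,C$ do not depend on $M$. For a mixture $q=\sum_kw_kg_k$, put $r_k=w_kg_k/q$. Feasibility means that

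$$w_k=\tilde Er_k,\qquad w_kE_{g_k}T=\tilde E[r_kT]\tag{7}$$

for each sufficient statistic $T$ of the components. We use four standard facts.

**(F1) Rules of signs** ([14], Part V, Chapter 1). A nonzero sum $\sum_lc_le^{-s_lt}$ with ordered exponents has at most as many real zeros as $(c_l)$ has sign changes. A nonzero sum $\sum_{l\le j}(\alpha_l+\beta_lt)e^{-s_lt}$ has at most $2j-1$ real zeros. The Laplace transform of a nonzero function with at most $s$ sign changes has at most $s$ zeros, counted with multiplicity, inside its interval of convergence.

**(F2) Identifiability.** Suppose that $p_0$ has $K$ distinct Gaussian components and $D(p_0\|q)\to0$ along a sequence of $K$-component Gaussian mixtures. Then the parameters converge up to relabeling, so $H\to H_0$. Indeed, components with nonvanishing weights are tight and have Gaussian subsequential limits. These are nonsingular because $p_0$ has a density, and finite Gaussian mixtures are identifiable [15].

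**(F3) The consistent root.** In Section 3.1, the Fisher information at $G_0$ is nonsingular, because the functions $g_{\theta_k}$ and $|y|^2g_{\theta_k}$ are linearly independent. The derivatives of the log-density have polynomial envelopes near $G_0$. Hence, almost surely for large $M$, a fixed neighborhood of the true parameter contains exactly one stationary point. It is a local maximum, converges to the truth, has the usual asymptotically linear expansion in the score, and has error $O_P(1/M)$ ([16], Chapter 5).

**(F4) Free weights.** For a mixture $Q$ with arbitrary positive weights, let

$$\Phi(Q)=\sum_{i\le M}\log Q(y_i)-M\int Q.$$

For a normalized $q$, we have $\Phi(tq)=\sum_i\log q(y_i)+M(\log t-t)$. Thus, a local maximum of $\Phi$ has total weight one and is a local maximum of the likelihood.

**Proof of Theorem 1.**

For $p=\bar p_M/K$, both sides of Equation (2) equal $\tilde E\bar f_i$, so this density is feasible. Therefore

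$$H(p^\diamond(y))+\log K\ge H(p^\diamond)\ge H(\bar p_M)+\log K-1/M.$$

Under the hypothesis of Part 2, $\log\bar p_M$ is affine in the features, so $\bar p_M/K$ is log-linear. Equation (2) gives $E_p\log\bar p_M=\tilde E\log\bar p_M=-H(\bar p_M)$ for every feasible $p$. Hence

$$H(p)=H(\bar p_M)+\log K-D(p\|\bar p_M/K),$$

which proves Part 2.

For Part 3, fix $\chi\ne0$ with $\sum_z\chi(z)=0$. Consider $\bar p_M(y)(1/K+t\psi(y)\chi(z))$, where $\psi$ is a linear combination of the indicators of the $N+2$ sets. Feasibility imposes $N$ homogeneous linear conditions on $\psi$, so there is a nonconstant solution. For small $t\ne0$, this is a feasible density with dependent $Y$ and $Z$. Its entropy tends to $H(\bar p_M)+\log K$ as $t\to0$, which is all that the two inequalities require. □

**Proof of Corollary 1.**

For bounded statistics and finite $\nu$, the mean map of a minimal exponential family is a homeomorphism onto the interior of the convex support [17]. Since $p_0$ is equivalent to $\nu$, the vector $E_0\bar f$ lies in the relative interior of that support. So $\bar p$ exists, and almost surely $\bar p_M$ exists eventually, with

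$$H(\bar p_M)\to H(\bar p)=H(p_0)+D(p_0\|\bar p).$$

On the other hand,

$$H(p^\diamond(y))\le-\int p^\diamond\log p_0\le H(p_0)+\|\log p_0\|_\infty\|p^\diamond(y)-p_0\|_1.$$

Now apply Part 1 of Theorem 1. □

**Proof of Lemma 1.**

Let $G$ have $j$ atoms, and let $a$ and $b$ be the largest atoms of $G_0$ and $G$. With $t=|y|^2$, the integrand $g_\theta p_0/q_G$ is of order $\exp(-\frac t2(\theta^{-1}+a^{-1}-b^{-1}))$. Thus $W$ is finite exactly on the interval

$$I=\{\theta>0:\ \theta^{-1}>b^{-1}-a^{-1}\},$$

which contains $(0,b]$.

Let $s$ be the number of sign changes of $G_0-G$. This measure has at most $j$ negative atoms, so $s\le2j$. By (F1), $p_0-q_G$ has at most $s$ zeros in $t$. Up to a positive factor, $W(\theta)$ is the Laplace transform at $1/(2\theta)$ of $t^{d/2-1}(p_0-q_G)/q_G$. It therefore has at most $s$ zeros in $I$, counted with multiplicity.

Stationarity supplies $2j$ zeros. Hence $s=2j$, the atoms of $G$ are zeros of order exactly two, and there are no other zeros. In particular, $W$ does not change sign.

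The equality $s=2j$ forces all $j$ atoms of $G$ to be negative atoms of $G_0-G$, with positive atoms before, between and after them. Thus $K\ge j+1$ and $a>b$. So $I$ has a finite right endpoint, at which $W\to\infty$ by Fatou's lemma. It follows that $W\ge0$, and $W''>0$ at the atoms. □

**Proof of Lemma 2.**

Let $a$ be the largest true variance. We work on the almost sure event on which $\tilde p\to p_0$ weakly and $\tilde Ee^{|y|^2/(3a)}$ stays bounded. Pass to a subsequence on which the weights converge. Call a component *surviving* if its limiting weight is positive, and *vanishing* otherwise.

By Equation (7), $dw_k\theta_k=\tilde E[r_k|y|^2]\le C$. So the total contribution of the vanishing components to Equation (4) is at most $o(1)$, and the surviving variances are bounded above. They are also bounded away from zero, since

$$\tilde E[r_k|y|^2]\ge\epsilon^2\big(w_k-\tilde p(|y|\le\epsilon)\big)$$

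for every $\epsilon>0$. We may thus assume that they converge to positive limits.

Let $G$ be the resulting mixing measure, and let $q^s$ be the surviving part of $q$. The bound $q\ge q^s$ and dominated convergence give $\limsup D(p_0\|q)\le D(p_0\|q_G)$. Lower semicontinuity gives the matching lower bound.

Put $\rho=q^s/q\in[0,1]$. By Equation (7), $\tilde E(1-\rho)\to0$. Suppose that $F_M\to F$ locally uniformly, $F$ is continuous, and $|F_M|\le Ce^{|y|^2/(6a)}$. Uniform integrability and the Cauchy–Schwarz inequality then give

$$\tilde E[\rho^nF_M]\to E_0F,\qquad n=1,2.\tag{8}$$

Let $W_M(\theta)=\tilde E[g_\theta/q]-1$, and let $\tau_M$ tend to an atom $\tau$ of $G$. Some surviving variance also tends to $\tau$, so Equation (8) applies to $F_M=\partial_\theta^mg_\theta/q^s$ at $\theta=\tau_M$. It yields

$$W_M^{(m)}(\tau_M)\to W^{(m)}(\tau),\qquad m=0,1,2.\tag{9}$$

Feasibility gives $W_M(\theta_k)=W_M'(\theta_k)=0$, so $G$ is stationary.

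We claim that the surviving variances have distinct limits. This is clear if $G=G_0$, which has $K$ atoms. Otherwise, suppose $\theta_k,\theta_l\to\tau$. By Lemma 1, $W''(\tau)>0$.

- If $\theta_k\ne\theta_l$ infinitely often, Rolle's theorem gives zeros of $W_M''$ tending to $\tau$. This contradicts Equation (9).
- If $\theta_k=\theta_l$ eventually, then $q$ is a local maximum by hypothesis. Replace the two variances by $\theta_k+t/w_k$ and $\theta_k-t/w_l$. The second derivative of $\tilde E\log q$ at $t=0$ is $(w_k^{-1}+w_l^{-1})W_M''(\theta_k)$. It is eventually positive, again a contradiction.

The claim gives $\limsup H\le H(G)$.

Finally, suppose that the mixtures are local maxima. Vary the surviving parameters in a fixed direction that preserves their total weight. The second derivative of $\tilde E\log q$ is

$$\tilde E\big[\rho\,\ddot q/q^s-\rho^2(\dot q/q^s)^2\big]\le0.$$

By Equation (8), it converges to the second derivative of $E_0\log q_G$ in that direction. Together with Lemma 1, this gives $G=G_0$ or $G\in\mathcal G$. □

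**Proof of Theorem 2.**

*Part 1.* The consistent root is a candidate, so $\liminf H(p^\diamond)\ge H_0$ almost surely. Lemma 2, applied to any subsequence of estimates, must therefore produce $G=G_0$. Hence $D_M\to0$. By (F2) and (F3), the estimate eventually equals the consistent root up to relabeling, which gives the rate.

*Part 2.* Let $G$ have $j$ atoms, and put $n=K-j$. For each $M$, index the observations by increasing norm and set $x_i=M|y_i|^d$. Fix a small $\epsilon\in(0,1/2)$, and define

$$B_M=\{x_k\in[\epsilon^{n-k+1},2\epsilon^{n-k+1}]\text{ for }k\le n,\quad x_{n+1}>1\},$$

$$A_M=B_M\cap\Big\{\sum_{i>n}x_i^{-2}\le C_0\Big\}.$$

The density of $M|Y|^d$ is at most $C/M$ everywhere and at least $c/M$ on $[0,1]$. The multinomial formula gives $\liminf P(B_M)>0$. Given $B_M$, the other $M-n$ observations form an independent sample from $p_0$ conditioned on $M|y|^d>1$. The conditional mean of $\sum_{i>n}x_i^{-2}$ is thus at most $C\int_1^\infty x^{-2}dx$. By Markov's inequality, we can choose $C_0$ independently of $\epsilon$ so that, for large $M$,

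$$P(A_M\mid B_M)\ge3/4.\tag{10}$$

On $A_M$, consider $Q=R+\sum_{k\le n}w_kg_{\theta_k}$, where

$$w_k=s_k/M,\qquad\theta_k=u_k|y_k|^2/d,\qquad(s_k,u_k)\in[1/2,2]^2.$$

Here $R$ is an unnormalized $j$-component mixture with parameters in a compact neighborhood $U$ of those of $G$. Since the Hessian at $G$ is negative definite, we can choose $U$ so that $G$ uniquely maximizes $E_0\log R-\int R$ on it.

Let $\Phi_0$ be obtained from $\Phi$ by replacing $Q(y_k)$ with $w_kg_{\theta_k}(y_k)$ for $k\le n$, and $Q(y_i)$ with $R(y_i)$ for $i>n$. Up to a term that is free of the parameters,

$$\Phi_0=\sum_{k\le n}\Big[\log s_k-s_k-\frac d2\Big(\log u_k+\frac1{u_k}\Big)\Big]+\Big[\sum_{i>n}\log R(y_i)-M\int R\Big].\tag{11}$$

To bound the neglected terms, note that $ce^{-C|y|^2}\le R(y)\le C$ and

$$w_kg_{\theta_k}(y_i)=\frac{s_k}{x_k}\Big(\frac d{2\pi u_k}\Big)^{d/2}\exp\Big(-\frac d{2u_k}\Big(\frac{x_i}{x_k}\Big)^{2/d}\Big).$$

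This is at least $c/x_k$ for $i=k$, and at most $(C/x_k)\min\{1,x_k^2/x_i^2\}$ for every $i$. At $y_k$, $k\le n$, the ratio of the neglected terms to the retained one is therefore at most

$$C\Big(x_k+\sum_{l<k}\frac{x_l}{x_k}+\sum_{k<l\le n}\frac{x_k}{x_l}\Big)\le C\epsilon.$$

Since $\theta_k\to0$, half of the Gaussian exponent absorbs the factor $e^{C|y_i|^2}$ for large $M$. Hence $w_kg_{\theta_k}(y_i)/R(y_i)\le Cx_k/x_i^2$ for $i>n$, and these ratios sum to at most $C\epsilon$. Using $\log(1+t)\le t$, we obtain

$$0\le\Phi-\Phi_0\le C\epsilon$$

uniformly in the parameters, with $C$ independent of $\epsilon$.

Maximize $\Phi$ over $[1/2,2]^{2n}\times U$. At a maximizer, each bracket in Equation (11) is within $C\epsilon$ of its own maximum. Each of the first $n$ brackets is maximized only at $(1,1)$, so for a small fixed $\epsilon$ all $(s_k,u_k)$ are interior. The last bracket, divided by $M$, converges almost surely and uniformly on $U$ to $E_0\log R-\int R$. Thus the parameters of $R$ tend to those of $G$.

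The maximizer is therefore interior for large $M$, and by (F4) it is a local maximum of the likelihood. Each small component contributes $O(\log M/M)$ to Equation (4), so the entropy is $H(G)+o(1)$.

Since $H(G)>H_0$, (F2) provides $\delta>0$ such that, almost surely, $D_M>\delta$ for every large $M$ at which $A_M$ occurs. This proves the first assertion. The event that $A_M$ occurs infinitely often has positive probability and is invariant under finite permutations of the sample. By the Hewitt–Savage zero-one law, it has probability one.

*Part 3.* Fix $j<K$, and let $\Psi(G_0,G)=\nabla_GE_0\log q_G$, where $G$ has $j$ distinct atoms. We show that the derivative of $\Psi$ in $G_0$ is onto at every zero of $\Psi$.

Otherwise, some $v\ne0$ annihilates its range. Put

$$\psi=\langle v,\nabla q_G\rangle/q_G,\qquad u(\theta)=\int g_\theta\psi.$$

Since $|\psi|\le C(1+|y|^2)$, the function $u$ is finite on $(0,\infty)$. Differentiation in the true variances shows that $u'$ vanishes at the atoms of $G_0$. Differentiation in the true weights shows that $u$ takes a common value there, and $\Psi=0$ makes that value zero. So $u$ has at least $2K$ zeros with multiplicity. However, the numerator of $\psi$ is a nonzero sum $\sum_{l\le j}(\alpha_l+\beta_lt)e^{-t/(2\theta_l)}$ in $t=|y|^2$. By (F1), $u$ has at most $2j-1$ zeros, a contradiction.

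The parametric transversality theorem [18] states that a regular value of a smooth family of maps is a regular value of almost every member. Hence, for almost every $G_0$, all stationary measures with $j$ atoms have nonsingular Hessian. □

**Proof of Corollary 2.**

By the population form of Equation (7), every stationary $G$ has the same mean $\bar\theta$ as $G_0$. Jensen's inequality then gives $H(G)\le H(\gamma)+\log(K-1)$ on $\mathcal G$. The measure $\delta_{\bar\theta}$ belongs to $\mathcal G$, has entropy $H(\gamma)$, and has Hessian $-d/(2\bar\theta^2)<0$. Apply Parts 1 and 2 of Theorem 2. □

**Proof of Theorem 3.**

For $K=2$, dependence means that the variances are distinct. Lemma 2 thus applies to both versions. By Lemma 1, the only stationary measures are $G_0$ and $\delta_{\bar\theta}$. Both candidate sets contain the consistent root and, on $A_M$, the local maximum constructed above for $G=\delta_{\bar\theta}$.

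The proof of Theorem 2 therefore gives consistency when $J<h$ and inconsistency when $J>h$. In the latter case $\limsup D_M>0$ almost surely, and by Lemma 2 the only possible positive limit point is $D(p_0\|\gamma)$.

Suppose now that $J=h$. Regard $\Gamma=h-J$ as a function of the fitted parameters. By Equation (7), every feasible mixture has entropy

$$H=\frac d2\log\big(2\pi e\,\tilde E|y|^2/d\big)+\Gamma.$$

Candidates are thus ranked by $\Gamma$. The local maximum constructed on $A_M$ has $\Gamma=O(\log M/M)$.

At the truth, $\Gamma=0$ and

$$\frac{\partial\Gamma}{\partial\theta_1}=\frac d2w_1\Big(\frac1{\theta_1}-\frac1{\bar\theta}\Big)\ne0.$$

By (F3), the value $\hat\Gamma$ at the consistent root satisfies

$$\sqrt M\,\hat\Gamma=M^{-1/2}\sum_i\xi(y_i)+o_P(1),$$

where $\xi$ is continuous, with mean zero and finite positive variance.

Condition on $B_M$. The remainder is still $o_P(1)$, because $P(B_M)$ is bounded away from zero. The smallest observation contributes $O(M^{-1/2})$. The others form an independent sample from $p_0$ conditioned off a ball of probability $O(1/M)$, under which $\xi$ has mean $O(1/M)$. The Lindeberg central limit theorem gives

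$$P(\hat\Gamma<-M^{-2/3}\mid B_M)\to1/2.$$

By Equation (10), the event $A_M\cap\{\hat\Gamma<-M^{-2/3}\}$ has probability bounded away from zero. On it, for large $M$, the consistent root is more than $1/M$ below another candidate in entropy, so it is not selected. By (F3) and (F2), $D_M$ then exceeds a positive constant. □

**Proof of Theorem 4.**

We first find isolated clusters. In the given cube, place a number of order $M$ of disjoint cubic cells of side $M^{-1/d}$. Give each a concentric core of side

$$\ell=M^{-1/d-\beta},\qquad\beta=\frac1{2d(d+1)}.$$

Call a cell *good* if it contains exactly $d+1$ observations, all in its core. For a sample of Poisson size with mean $M$, the cells are independently good with probability at least $c(M\ell^d)^{d+1}=cM^{-1/2}$. Dividing the cells into $K-1$ groups shows that the probability of fewer than $K-1$ good cells is at most $Ke^{-c\sqrt M}$. Conditioning on the sample size being $M$ costs a factor $O(\sqrt M)$. By the Borel–Cantelli lemma, there are almost surely $K-1$ good cells for all large $M$.

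Let $S_1,\dots,S_{K-1}$ be their clusters, and let $S_K$ be the rest of the sample. Let $n_k,m_k,\Sigma_k$ be the size, mean and covariance of $S_k$. Then $m_K$ and $\Sigma_K$ converge to the parameters of $\gamma$. For $k<K$ and large $M$, we have

$$\|\Sigma_k\|\le C\ell^2,\qquad\det\Sigma_k\ge M^{-C}.\tag{12}$$

For the second bound, note that an observation falls in the cube and within distance $t$ of a given hyperplane with probability at most $Ct$. Take $t=M^{-d-3}$, and apply a union bound over all $(d+1)$-tuples and the Borel–Cantelli lemma. Eventually every sample simplex in the cube has all heights at least $t$, and so has volume at least $t^d/d!$. The determinant is a constant multiple of the squared volume.

Give component $k$ the weight $s_kn_k/M$, the mean $m_k+\Sigma_k^{1/2}a_k$ and the covariance $\Sigma_k^{1/2}V_k\Sigma_k^{1/2}$, where

$$1/2\le s_k\le2,\qquad|a_k|\le1,\qquad I/2\preceq V_k\preceq2I.$$

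Let $\Phi_0$ be obtained from $\Phi$ by retaining only component $k$ inside the logarithm at the points of $S_k$. Up to a term that is free of the parameters,

$$\Phi_0=\sum_kn_k\Big[\log s_k-s_k-\tfrac12\big(\log\det V_k+\operatorname{tr}V_k^{-1}+a_k^TV_k^{-1}a_k\big)\Big].$$

Each bracket is maximized only at $(1,0,I)$.

Uniformly in these parameters, $ce^{-C|y|^2}\le w_Kg_K(y)\le C$. For $k<K$ and $y\in S_k$, Equation (12) gives $w_kg_k(y)\ge c/(M\ell^d)\to\infty$. Every other observation $y$ satisfies $|y-m_k|\ge c\ell M^\beta$. Since $m_k$ is bounded, for such $y$ and large $M$ we have

$$\frac{w_kg_k(y)}{w_Kg_K(y)}\le M^Ce^{-c|y-m_k|^2/\ell^2}\le M^Ce^{-cM^{2\beta}}.$$

Consequently $\Phi-\Phi_0\to0$ uniformly. Any maximizer of $\Phi$ on this compact set has $(s_k,a_k,V_k)\to(1,0,I)$. It is eventually interior, and hence a local maximum of the likelihood. By Equation (12), each small component contributes $O(\log M/M)$ to the entropy, which therefore tends to $H(\gamma)$.

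For the dependent version, perform this construction with two components, and divide the large one into $K-1$ identical components of equal weight. Equation (7) still holds, $Y$ and $Z$ are dependent, and the entropy tends to $H(\gamma)+\log(K-1)$. This proves the first inequality in Equation (5). The last assertion of the theorem follows from it and (F2).

For the second inequality, take any subsequence of estimates along which the weights converge. By Equation (7), $w_kE_{g_k}|y|^2\le C$. So the surviving components have bounded means and covariances, and the vanishing ones contribute at most $o(1)$ to the entropy. As the entropy is bounded below, the surviving covariances stay away from singularity. Along a further subsequence, the surviving part $q^s$ converges in its parameters to a Gaussian mixture $q_\infty$.

Equation (3) and $p^\diamond(y)\ge q^s(y)$ give

$$-\tilde E\log q^s\ge H(p^\diamond)-\log K.$$

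The left side tends to $-E_0\log q_\infty$, because $|\log q^s-\log q_\infty|\le o(1)(1+|y|^2)$ and $\tilde p\to p_0$ weakly and in second moment. Since $H(\gamma)=-E_0\log\gamma$, we obtain

$$D(p_0\|q_\infty)\ge D(p_0\|\gamma)-\log(K/\kappa).$$

Finally, $p^\diamond(y)\to q_\infty$ in $L^1$, and lower semicontinuity of the divergence completes the proof. □

**Proof of Theorem 5.**

Define two parameter vectors with zero biases:

- In $\lambda^0$, couple $z_1$ with weight 1 to $y_1,y_2,y_3$ and with weight $\epsilon$ to $y_7$. Couple $z_2$ with weight 1 to $y_4,y_5,y_6$.
- In $\lambda'$, couple $z_2$ with weight 1 to $y_1,y_2,y_3$, and $z_1$ with weight 1 to $y_4,y_5,y_6$.

All other couplings are zero, and $p_0(y)=p_{\lambda^0}(y)$. After exchanging $z_1$ and $z_2$, the two joint laws agree on all variables except $y_7$. Under $\lambda'$, this variable is uniform and independent of the rest. Thus $H(p_{\lambda'})>H_0$ for $\epsilon\ne0$.

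Up to additive constants, the scores of the marginal model at $\lambda'$ are

$$y_i\ (i\le7),\qquad t_1,\qquad t_2,\qquad y_it_1\ (i\le7),\qquad y_it_2\ (i\le6),$$

where $t_1=\tanh(y_4+y_5+y_6)$ and $t_2=\tanh(y_1+y_2+y_3)$. Those not involving $y_7$ have the same mean under both laws. The remaining two, $y_7$ and $y_7t_1$, have mean zero under both. So $\lambda'$ is stationary for $E_0\log p_\lambda(y)$.

These scores and the constant function are linearly independent. Indeed,

$$t_1=u(y_4+y_5+y_6)+v\,y_4y_5y_6,\qquad u=\frac{\tanh3+\tanh1}4,\quad v=\frac{\tanh3-3\tanh1}4\ne0,$$

and likewise for $t_2$. Consider a vanishing linear combination. The monomials of degree four eliminate $y_it_1$ for $i\in\{1,2,3,7\}$ and $y_it_2$ for $i\in\{4,5,6\}$. Those of degree three eliminate $t_1$ and $t_2$, and those of degree one then eliminate the $y_i$. The quadratic coefficients of $y_4t_1,y_5t_1,y_6t_1$ form a matrix with diagonal entries $v$ and off-diagonal entries $u$. Its eigenvalues $v+2u$ and $v-u$ are nonzero, and the same holds for $t_2$.

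At $\epsilon=0$ we have $p_0=p_{\lambda'}(y)$, so the Hessian at $\lambda'$ is minus a nonsingular Fisher information matrix. Fix a small $\epsilon>0$ for which it remains negative definite. By the implicit function theorem, the likelihood of every data distribution near $p_0$ has a local maximum near $\lambda'$, under which $Y$ and $Z$ are dependent. Hence, for every true parameter near $\lambda^0$, almost surely

$$\liminf_MH(p^\diamond)>H_0.\tag{13}$$

This also holds when the candidates are confined to a ball containing these local maxima.

It remains to exclude other representations of $p_0$ with larger entropy. Kruskal's theorem [19] implies that a sum of four rank-one three-way arrays, with all three factor matrices of full column rank, has no other decomposition into at most four such terms. Following [20], group the visible variables as $(y_1,y_4)$, $(y_2,y_5)$ and $(y_3,y_6,y_7)$. The groups are conditionally independent given $z$. At $\lambda^0$, each matrix of conditional probabilities has rank four: it is a Kronecker product of invertible $2\times2$ matrices, after summing out $y_7$ in the third. Full rank persists near $\lambda^0$.

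Thus, in the compact set of joint laws with this conditional independence, the marginal $p_0$ determines the joint law up to a permutation of the four hidden states. By compactness, $p^\diamond(y)\to p_0$ along a subsequence would force $H(p^\diamond)\to H_0$, contrary to Equation (13). Therefore $\liminf D_M>0$.

Finally, the inequality $\tilde E\log p^\diamond(y)\ge\tilde E\log p_0(y)$ is equivalent to $D(\tilde p\|p^\diamond(y))\le D(\tilde p\|p_0)$, whose right side tends to zero. If it held infinitely often, it would produce such a subsequence. □
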